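\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\med}{med}
\DeclareMathOperator{\dist}{dist}
\title{On almost-everywhere Adversary Robust Consensus in linear time on periodic lattices of dimension three or more}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cooperative protocol with joint-agent interactions is proposed for a periodic lattice of side $L$ and dimension $d\ge3$. The agents are identical, hold two real variables and communicate over a range independent of $L$. One gain is of order $1/L$. Each agent is faulty independently with probability $p$, where $p<1/2$ for malicious agents and $p<1/3$ for Byzantine ones, and $cL$ further faults are placed arbitrarily, for a small $c>0$. Given $\varepsilon>0$, the range can be chosen so that, with high probability, all but $\varepsilon L^d$ healthy agents stay within their initial interval and halve their disagreement every $20L$ time units, under every attack. In contrast, any positive density of faults can stall for a time $\exp(cL/\log^2L)$ every scalar, sign-symmetric, cooperative lattice protocol that sorts and averages, ARC-P included. Among lattice protocols described by a Petri Net, the two densities, the dimension three, the order of the time and, for $d=3$, the order of the number of placed faults are optimal.
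\end{abstract}

\section{Introduction and motivations}
The study of agreement among faulty processors goes back to \cite{psl}. In control, its best known solution is the Adversary Robust Consensus Protocol (ARC-P) of \cite{lk}, in which an agent sorts the values it receives, discards the extreme ones and averages the rest. Exact graph conditions for rules of this type were found in \cite{lzks,vtl}.

Angeli and Manfredi \cite{am} placed these rules in the wider class of \emph{joint-agent interactions}, where an agent reacts only to prescribed sets of neighbours that pull it in the same direction. They gave a sufficient condition for robust consensus in terms of the controlled siphons of a Petri Net, and later treated Byzantine agents \cite{am2}. They also observed that neighbours may be divided into groups that are sorted separately, and illustrated this on a $3\times3$ grid that withstands one fault.

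This paper asks what such grouping can achieve when the grid is large, the communication range is fixed and a fixed fraction of the agents fail. The conditions quoted above do not apply there, because some healthy agents have only faulty neighbours. As in the \emph{almost-everywhere agreement} of \cite{dppu}, a few healthy agents must be given up. Two difficulties remain. The agents that are lost must not drag along the others. Moreover, faulty agents scattered along the boundary between two regions of different opinion must not be able to keep that boundary in place.

The second difficulty defeats the usual protocols. Theorem \ref{slow} shows that, on any periodic lattice of side $L$, ARC-P and the additive max--min protocols of \cite{am} can be kept away from agreement for a time $\exp(cL/\log^2L)$ by any positive density of faults. Our main result, Theorem \ref{main}, overcomes both difficulties in dimension $d\ge3$. It uses three groups of neighbours, two variables per agent and one gain of order $1/L$. All but a prescribed fraction of the healthy agents then converge with a time constant proportional to $L$, which is the order of the time needed to cross the network. The tolerated densities of random faults reach $1/2$ and $1/3$, the thresholds of all-to-all networks. Theorem \ref{limits} gives matching limits for lattice protocols described by a Petri Net. To our knowledge, no polynomial convergence time was known at positive fault density for a lattice protocol with bounded range and boundedly many variables.

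The closest earlier work is the following. The protocols of \cite{dppu} run on networks with long links. Reliable broadcast on a planar grid with a small density of Byzantine nodes is obtained in \cite{mt} by a hierarchical algorithm. Toom's cellular automata \cite{toom} preserve an existing agreement under weak noise. McCann showed, as reported in \cite{mp}, that a three-dimensional version does so when permanent faults are added, and that no monotone binary automaton on $\Z^2$ can. Those results concern keeping an agreement, whereas here one has to be reached from arbitrary real initial values.

Several tools are borrowed. Lemma \ref{toomlemma} is Toom's contour argument, in a variant of the presentation in \cite{bs,gacs}. Spreading a high and a low estimate before averaging them is the idea of the amortized midpoint algorithm \cite{cfn}. The stable directions of Section \ref{attacks} come from bootstrap percolation \cite{bsu}, where the blocking effect of obstacles is also known to differ between two and three dimensions \cite{gm,gh}.

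\section{Problem formulation}
The agents are the $n=L^d$ points of the torus $V=(\Z/L\Z)^d$, with the sup-distance $\dist$. They are divided into a faulty set $F$ and a healthy set $H=V\setminus F$. A \emph{lattice protocol} consists of a finite set of offsets $Y\subset\Z^d\setminus\{0\}$ and a globally Lipschitz map $\phi$. A healthy agent $v$ has a state $x_v\in\R^q$ and obeys
\begin{equation}\label{net}
\dot x_v=\phi\big(x_v,(\xi_y)_{y\in Y}\big),
\end{equation}
where $\xi_y$ is the value that $v$ receives from $v+y$. The map $\phi$ may depend on $L$, but $q$, $Y$ and a bound $\Lambda$ on its Lipschitz constant may not.

A healthy agent sends its state. A faulty agent sends arbitrary bounded continuous signals. It is \emph{malicious} if all receivers get the same signal, and \emph{Byzantine} if each may get a different one. An \emph{attack} is a choice of these signals, made with full knowledge of the network.

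\begin{definition}
In a given solution of (\ref{net}), a set of healthy agents \emph{reaches valid consensus} if all their variables stay in the interval spanned by the healthy initial values and converge to one common limit. The \emph{loss} of the solution is the number of healthy agents outside a largest such set.
\end{definition}

A subset of $V$ is \emph{$p$-random} if it contains each agent independently with probability $p$. The phrase \emph{with high probability} means with probability tending to one as $L\to\infty$. Throughout, $L$ is large, and constants do not depend on it. We often differentiate a maximum of finitely many Lipschitz functions of time. At almost every time its derivative equals that of any function attaining it.

\section{Relevant Petri Net background}
Let $\U$ be a family of non-empty subsets of $Y$, independent of $L$. It defines a Petri Net with one place per agent and one transition $v+X\to v$ for each $v\in V$ and $X\in\U$.

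\begin{definition}\label{hasnet}
A lattice protocol \emph{has net $\U$} if the following hold for every $c\in\R$.
\begin{itemize}
\item[(N1)] If $x\le c\one$ and every $X\in\U$ contains a $y$ with $\xi_y\le c\one$, then $\phi_j(x,\xi)\le0$ whenever $x_j=c$. The same holds with all inequalities reversed.
\item[(N2)] If $x=c\one$, all $\xi_y\ge c\one$, and some $X\in\U$ has $\xi_y\ne c\one$ for all $y\in X$, then $\phi(x,\xi)\neq0$.
\end{itemize}
\end{definition}

For instance, ARC-P with $f$ values discarded on each side has as its net the $(f+1)$-subsets of $Y$. The protocols of \cite{am} of the form
\begin{equation}\label{amprot}
\phi(x,\xi)=\sum_{X\in\U}\alpha_X\Big(\max_{y\in X}\min\{\xi_y-x,0\}+\min_{y\in X}\max\{\xi_y-x,0\}\Big),\qquad \alpha_X>0,
\end{equation}
have net $\U$.

Following \cite{am}, a set $S$ is a \emph{controlled siphon} with \emph{switch} $F'$ if $v+X$ meets $S\cup F'$ for all $v\in S$ and $X\in\U$. It is a \emph{siphon} if one can take $F'=\emptyset$. The \emph{closure} $[F]$ is the smallest superset of $F$ that contains $v$ whenever it contains some $v+X$. Its complement is a siphon. Part (i) of the next lemma is a version of Lemma 1 in \cite{am}.

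\begin{lemma}\label{inv}
Consider a lattice protocol with net $\U$.
\begin{itemize}
\item[(i)] Let $S\subset H$ be a controlled siphon with switch $F'\subset F$. If a closed interval contains the initial values in $S$ and all values sent by $F'$ to $S$, then it contains the values in $S$ at all times.
\item[(ii)] If the healthy agents start at $0$ and the faulty ones send $\one$, then every healthy agent of $[F]$ leaves $0$. The loss is then at least $|[F]\setminus F|$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By (N1), the largest value in $S$ cannot increase while it lies above the interval. The smallest value is treated in the same way.

(ii) States are non-negative by (i), and $\phi(0,\xi)\ge0$ for $\xi\ge0$ by (N1). The sum of the variables of an agent therefore decays at most exponentially, and a non-zero state stays non-zero. By (N2), $v$ cannot remain at $0$ once all agents of some $v+X$ are non-zero. Induction along the construction of $[F]$ gives the claim.
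\end{proof}

\section{Main result and proofs}
Let $d\ge3$. Fix integers $s\ge2$ and $k\ge0$ with $2k<N:=s^d$. A \emph{cube} is a translate of $\{0,\dots,s-1\}^d$. The offsets form three disjoint \emph{windows}:
\[
Y=W_1\cup W_2\cup W_3,\qquad W_l=s\,c_l+\{0,\dots,3s-1\}^d,
\]
\[
c_1=(-14,7,1,0,\dots,0),\quad c_2=(7,-14,1,0,\dots,0),\quad c_3=(7,7,1,0,\dots,0).
\]
Each agent holds two variables $(u_v,w_v)$. Let $\xi^+_y$ and $\xi^-_y$ be the larger and the smaller of the two numbers that $v$ receives from $v+y$. Write $\bar\sigma_j$ and $\underline\sigma_j$ for the $j$-th largest and $j$-th smallest entry of a list. With $Q$ ranging over cubes, let
\[
A_v=\med_{l=1,2,3}\ \max_{Q\subset W_l}\ \bar\sigma_{k+1}\big((\xi^+_y)_{y\in Q}\big),\qquad
B_v=\med_{l=1,2,3}\ \min_{Q\subset W_l}\ \underline\sigma_{k+1}\big((\xi^-_y)_{y\in Q}\big).
\]
The protocol is
\begin{equation}\label{prot}
\dot u_v=A_v-u_v+\gamma\,(w_v-u_v),\qquad \dot w_v=B_v-w_v+\gamma\,(u_v-w_v).
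\end{equation}
It is time-invariant and cooperative. Let $\U$ consist of the sets $X'\cup X''$, where $X'$ and $X''$ are $(k+1)$-subsets of cubes in two different windows. Then
\begin{equation}\label{ab}
A_v=\max_{X\in\U}\min_{y\in X}\xi_y^+,\qquad B_v=\min_{X\in\U}\max_{y\in X}\xi_y^-,\qquad B_v\le A_v,
\end{equation}
where the inequality uses $2k<N$. It follows that (\ref{prot}) has net $\U$.

\begin{theo}\label{main}
Let $d\ge3$ and $\varepsilon>0$. Let $p<1/2$ if faulty agents are malicious, and $p<1/3$ if they are Byzantine. There are $s$, $k$ and $c>0$, independent of $L$, such that a $p$-random set $F_0$ has the following property with high probability.

For every $F=F_0\cup F_1$ with $|F_1|\le cL$ there is a set $G\subset H$ with $|H\setminus G|\le\varepsilon n$ on which (\ref{prot}) achieves consensus. More precisely, for every gain $0<\gamma\le1/(10L)$, every initial condition and every attack, the interval spanned by the variables of the agents in $G$ is non-increasing in time, and its length $\rho$ satisfies
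\[
\rho(t+2/\gamma)\le\rho(t)/2\qquad\text{for all }t\ge0 .
\]
For $\gamma=1/(10L)$, the disagreement in $G$ thus halves every $20L$ time units.
\end{theo}

The set $F_1$ may be chosen after $F_0$ is known. The proof first confines the damage to a sparse set (Lemmas \ref{toomlemma}--\ref{pathlemma}). It then traces a large value of $w$ and a small value of $u$ back to their sources, and steers the two traces together (Lemma \ref{pursuit}). This shows that after a time of order $L$ every $w$ in $G$ is nearly below every $u$ in $G$. From then on the weak coupling contracts the interval.

Fix $\theta>p$, with $\theta<1/2$ in the malicious case and $\theta<1/3$ in the Byzantine case, and put $k=\lfloor\theta N\rfloor$. Call an agent $v$ \emph{defective} if a cube in one of its windows $v+W_l$ contains more than $k$ faulty agents. Let $D$ be the smallest set that contains the defective agents and every agent two of whose windows meet $D$. We take
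\[
G=V\setminus(D\cup F).
\]
An agent of $G$ has at least two windows that avoid $D$, and every cube in such a window has at most $k$ members outside $G$. Hence $G$ is a siphon. Call $v\in G$ \emph{clear} if all three of its windows avoid $D$.

To study $D$, we lift all sets periodically to $\Z^d$. We divide $\Z^d$ into \emph{cells} $sa+\{0,\dots,s-1\}^d$, each identified with its index $a\in\Z^d$. The $l$-th window of an agent of cell $a$ lies in the cells $a+C_l$, where $C_l=c_l+\{0,1,2,3\}^d$. A cell is \emph{bad} if it contains a defective agent. Let $\bar D$ be the smallest set of cells that contains the bad cells, and contains $a$ whenever it meets two of the sets $a+C_l$. Every agent of $D$ lies in a cell of $\bar D$.

Two cells are \emph{adjacent} if their indices differ by at most $24$ in each coordinate. A \emph{walk} is a sequence of cells in which consecutive ones are adjacent, repetitions being allowed.

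\begin{lemma}\label{toomlemma}
Every cell of $\bar D$ belongs, for some $m\ge1$, to a connected graph that contains $m$ bad cells and has at most $49(m-1)$ edges, each joining adjacent cells.
\end{lemma}
\begin{proof}
Put $\lambda_1(a)=a_1$, $\lambda_2(a)=a_2$ and $\lambda_3(a)=-a_1-a_2$. These forms sum to zero, and $\lambda_i\ge1$ on $C_l$ whenever $l\ne i$. Build $\bar D$ in stages from the bad cells. Give each other cell $a\in\bar D$ two \emph{parents} from earlier stages, lying in two different sets $a+C_l$. For each $i$, one parent $b$ satisfies $\lambda_i(b)\ge\lambda_i(a)+1$. A cell and its parents are pairwise adjacent.

Call a finite set $K\subset\bar D$ a \emph{family} if it contains the parents of its members and is connected through parent links. We claim that for any \emph{poles} $a^1,a^2,a^3$ in a family $K$, some connected graph on a subset of $K$ contains the poles and $m\ge1$ bad cells, and has a number $e$ of edges with
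\begin{equation}\label{span}
\textstyle\sum_i\lambda_i(a^i)+e\le49(m-1).
\end{equation}
The lemma follows by taking for $K$ the given cell and its ancestors, and placing all three poles at that cell.

We use induction on $|K|$. Choose $a\in K$ that is not a parent of any member of $K$. If $a$ is bad, then $K=\{a\}$ and (\ref{span}) holds with $e=0$, $m=1$. Otherwise let $b,b'$ be its parents. Move each pole $a^i$ equal to $a$ to a parent where $\lambda_i$ is larger by at least one, and record an edge from $a$ to that parent. The increase pays for the edge, so it suffices to prove (\ref{span}) for the new poles.

The set $K\setminus\{a\}$ has at most two components, and each is a family. If one of them contains all the poles, we apply the induction hypothesis to it. Otherwise the components are $K_1\ni b$ and $K_2\ni b'$, and each contains a pole. In $K_1$ keep the poles that it contains and put the others at $b$. Do the same in $K_2$ with $b'$. The two resulting sums add up to
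\[
\sum_i\lambda_i(a^i)+\sum_{i:\,a^i\in K_1}\lambda_i(b'-b)\ \ge\ \sum_i\lambda_i(a^i)-48 .
\]
Join the two disjoint graphs given by induction with the edge $bb'$. The left side of (\ref{span}) is at most $49(m_1-1)+49(m_2-1)+48+1=49(m_1+m_2-1)$.
\end{proof}

Set $\eta=10^{-6}$ and $\ell=\lfloor L/(100s)\rfloor$.

\begin{lemma}\label{sparse}
If $s$ is large and then $c$ is small, the following hold with high probability for all $F_1$ with $|F_1|\le cL$.
\begin{itemize}
\item[(i)] A walk of $j$ cells visits at most $\eta(j+\ell)$ distinct bad cells, for every $j$.
\item[(ii)] $|D|\le\varepsilon n$.
\end{itemize}
\end{lemma}
\begin{proof}
Call a cell \emph{unlucky} if it is bad for $F_0$ alone, and \emph{touched} if one of its agents has a neighbour in $F_1$. A bad cell is unlucky or touched. Both properties of $a$ depend only on the $25^d$ cells $a+\{-14,\dots,10\}^d$. For a walk of at most $\ell$ cells, the union of these regions has diameter less than $L$, so it projects injectively to $V$. In particular, one agent of $F_1$ touches at most $25^d$ cells of such a walk.

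By Hoeffding's inequality, a cell is unlucky with probability at most $\beta=(25s)^de^{-2(\theta-p)^2N}$, which tends to $0$ as $s\to\infty$. Distinct cells of such a walk that are congruent modulo $25$ are independent. Call a cell \emph{$j$-exposed} if some walk of $j$ cells starting there visits at least $\eta j/2$ distinct unlucky cells. For $j\le\ell$, a union bound over walks and subsets of their cells bounds the probability of this by
\[
(2\cdot49^d)^j\,\beta^{\eta j/(2\cdot25^d)}=:\zeta^j .
\]
Choose $s$ so large that $\sum_{j\ge1}\zeta^j\le\varepsilon/4$. The pattern of unlucky cells has period $L$ in each index. Hence, with high probability, no cell is $j$-exposed with $\sqrt L<j\le\ell$.

Consider the number of agents of $\{0,\dots,L-1\}^d$ whose cell is $j$-exposed for some $j\le\sqrt L$. Its mean is at most $\varepsilon n/4$. Each term depends on the faults within distance $O(\sqrt L)$, so its variance is $O(nL^{d/2})=o(n^2)$. With high probability this number is at most $\varepsilon n/2$. Assume both events, which depend only on $F_0$.

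(i) A walk of at most $\ell$ cells visits at most $\eta\ell/2$ unlucky cells and at most $25^dcL$ touched ones. For small $c$ the total is at most $\eta\ell$. Cut a walk of $j$ cells into $\lceil j/\ell\rceil$ such walks.

(ii) Let $v\in D$. Traverse each edge of the graph of Lemma \ref{toomlemma} twice, and pad with repetitions. This gives a walk of $100m$ cells that starts at the cell of $v$ and visits $m$ bad cells. By (i), $m\le2\eta\ell$, so $100m\le\ell$. If at least $m/2$ of the bad cells are unlucky, then the cell of $v$ is $100m$-exposed. There are at most $\varepsilon n/2$ such agents.

Otherwise at least $m/2$ are touched. The ball of radius $2500sm$ about $v$ then contains at least $m/(2\cdot25^d)$ agents of $F_1$. From these balls select greedily, largest first, a disjoint subfamily. Its radii sum to $O(|F_1|)$, and the balls of triple radius cover all agents of this second kind. Their number is $O(|F_1|^d)$, which is at most $\varepsilon n/2$ for small $c$.
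\end{proof}

From now on we assume the conclusions of Lemma \ref{sparse}. The third dimension enters in the next lemma: every offset advances along it, so a chain of neighbours cannot linger near $D$.

\begin{lemma}\label{pathlemma}
Let $v_1,\dots,v_T\in G$ with $v_{i+1}\in v_i+Y$. Then at most $(T+\ell)/100$ terms of this sequence are not clear.
\end{lemma}
\begin{proof}
Lift the sequence to $\Z^d$. Its cells form a walk along which the third coordinate strictly increases. Suppose that $b$ terms are not clear. The cell of such a term $v_i$ is adjacent to a cell of $\bar D$. By Lemma \ref{toomlemma}, it lies in a connected graph $\Gamma_i$ with $m_i\ge1$ bad cells and at most $49m_i$ edges. The third coordinates of $\Gamma_i$ span an interval $I_i$ of at most $1200m_i$ integers.

The intervals $I_i$ cover at least $b$ integers. Take a minimal subcover of their union and order it from left to right. The intervals in odd positions are pairwise disjoint, and so are those in even positions. One of these two classes covers at least $b/2$ integers. Its graphs are disjoint, and the sum $m$ of their $m_i$ is at least $b/2400$.

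Insert a closed tour of each of these graphs into the walk. The new walk has at most $T+100m$ cells and visits $m$ distinct bad cells. Lemma \ref{sparse}(i) gives $m\le2\eta(T+\ell)$. Therefore $b\le4800\eta(T+\ell)\le(T+\ell)/100$.
\end{proof}

A \emph{move} takes a pair $(v,v')\in G\times G$ to a pair $(y,y')\in G\times G$ with $y\in v+Y$ and $y'\in v'+Y$. If $v$ and $v'$ are both clear, we also require
\[
\dist(y,y')\le\dist(v,v')-s .
\]

\begin{lemma}\label{pursuit}
\emph{(i)} Every sequence of moves has length less than $L$.

\emph{(ii)} For every $(v,v')\in G\times G$ and at every time, either $B_v\le A_{v'}$, or there is a move to a pair $(y,y')$ with $B_v-A_{v'}\le w_y-u_{y'}$.
\end{lemma}
\begin{proof}
(i) The initial distance is at most $L/2$, and a move increases it by at most $24s$. Of $T$ successive moves, all but $(T+\ell)/50$ start from two clear agents, by Lemma \ref{pathlemma}. Hence
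\[
0\le L/2-sT+25s(T+\ell)/50,
\]
which gives $T\le L/s+\ell<L$.

(ii) Since $B_v$ is a median, $v$ has two windows in which every cube has at most $k$ members reporting $\xi^-<B_v$. Call them \emph{high}. Likewise $v'$ has two \emph{low} windows, in which every cube has at most $k$ members reporting $\xi^+>A_{v'}$. Because $N>2k$, every cube in a high window that avoids $D$ contains some $y\in G$ with $w_y\ge B_v$. Every cube in a low window that avoids $D$ contains some $y'\in G$ with $u_{y'}\le A_{v'}$.

At least one high window and one low window avoid $D$. This proves the claim when $v$ and $v'$ are not both clear.

Suppose both are clear. Choose an index $l$ that is high for $v$ and low for $v'$. The corner of a cube in a window can be shifted by $0,\dots,2s$ in each coordinate. So there are cubes $Q\subset v+W_l$ and $Q'\subset v'+W_l$ whose corners are at distance at most $\max\{\dist(v,v')-2s,0\}$. If $\dist(v,v')>2s$, then any $y\in Q$ and $y'\in Q'$ chosen as above give a move.

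Otherwise $Q=Q'$. At least $N-2k>0$ members of this cube report both $\xi^-\ge B_v$ to $v$ and $\xi^+\le A_{v'}$ to $v'$. One of them sends the same pair of numbers to both agents. In the malicious case they all do, and in the Byzantine case $N-2k>k$, so one of them is healthy. For that member, $B_v\le\xi^-\le\xi^+\le A_{v'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{sparse}(ii) gives $|H\setminus G|\le\varepsilon n$. Let $[\underline x(t),\bar x(t)]$ be the interval spanned by the variables in $G$. Since $G$ is a siphon, this interval is non-increasing by Lemma \ref{inv}(i), and by (\ref{ab}) it contains $A_v$ and $B_v$ for all $v\in G$. By time invariance it suffices to prove the halving from $t=0$. Put $\rho_0=\rho(0)$ and
\[
P(t)=\max_{v\in G}w_v(t)-\min_{v\in G}u_v(t).
\]

We first bound $P$. Let $h(v,v')\le L-1$ be the greatest length of a sequence of moves from $(v,v')$. Set $\iota=2\gamma\rho_0$ and
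\[
Z(t)=\max_{v,v'\in G}\ 2^{-h(v,v')}\Big(w_v-u_{v'}-\iota\,\big(h(v,v')+1\big)\Big).
\]
Suppose $Z>0$, let $(v,v')$ attain the maximum, and write $h=h(v,v')$. A move lowers $h$ by at least one. Both alternatives of Lemma \ref{pursuit}(ii) therefore give $B_v-A_{v'}\le2^{h-1}Z+\iota h$. The two coupling terms in (\ref{prot}) contribute at most $\iota$, so
\[
\frac{d}{dt}(w_v-u_{v'})\le\big(2^{h-1}Z+\iota h\big)-\big(2^hZ+\iota(h+1)\big)+\iota=-2^{h-1}Z .
\]
Thus $\dot Z\le-Z/2$ almost everywhere on $\{Z>0\}$, and $Z(t)\le e^{-t/2}\rho_0$. For large $L$ it follows that
\begin{equation}\label{pbound}
P(t)\le\big(2\gamma L+2^Le^{-t/2}\big)\rho_0\le\rho_0/4\qquad\text{for }t\ge2L .
\end{equation}

We now bound $\rho$. If $u_v=\bar x$, then $\dot u_v\le\gamma(\max_Gw-\bar x)$. If $w_v=\bar x$, then $\dot w_v\le0=\gamma(\max_Gw-\bar x)$. Hence $\dot{\bar x}\le\gamma(\max_Gw-\bar x)$, and in the same way $\dot{\underline x}\ge\gamma(\min_Gu-\underline x)$. Subtracting gives
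\[
\dot\rho\le\gamma\,(P-\rho).
\]
Together with (\ref{pbound}), this yields $\rho(2L+\tau)\le\big(\tfrac14+\tfrac34e^{-\gamma\tau}\big)\rho_0$. The right side equals $\rho_0/2$ at $\tau=(\ln3)/\gamma$, and $2L+(\ln3)/\gamma\le2/\gamma$.
\end{proof}

\section{Examples of attacks and optimality}\label{attacks}
Extend the row and column rule of \cite{am} to a large planar torus by taking $\U=\{\{\pm e_1\},\{\pm e_2\}\}$. Any two consecutive rows form a siphon, so consensus fails even without faults. The next theorem shows that no other planar net does much better, and that the remaining parameters of Theorem \ref{main} are of the best possible order, the bound on $F_1$ being so for $d=3$.

\begin{theo}\label{limits}
Consider a lattice protocol with net $\U$, in any dimension $d$.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$ and all large $L$ there is a set $E$ of $O(L^{\max\{d-2,0\}})$ agents with the following property. If $F$ contains a translate of $E$, then for some initial condition and malicious attack no set of more than $\varepsilon n$ agents reaches valid consensus. For $d\le2$, a $p$-random set with $p>0$ contains a translate of $E$ with high probability.
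\item[(b)] Let $F$ be $p$-random, with $1/2\le p<1$ for malicious agents or $1/3\le p<1$ for Byzantine agents. If with high probability every solution has loss at most $\varepsilon n$, then $\varepsilon\ge(1-p)^2/4$.
\item[(c)] Even without faults, there are $c>0$ and an initial condition in $[0,1]$ for which $n/5$ agents stay below $0.1$, and $n/5$ stay above $0.9$, up to time $cL$.
\end{itemize}
\end{theo}
\begin{proof}
(a) Call $\nu\in\R^d\setminus\{0\}$ \emph{stable} if every $X\in\U$ contains a $y$ with $\langle y,\nu\rangle\ge0$. Together with $0$, the stable vectors form a finite union of rational polyhedral cones. Apply Gordan's alternative to a finite set of integer generators of these cones. There are two cases.

\emph{Case 1: some unit vector $e$ has positive product with all generators}, and hence with all stable vectors. The condition is open, so we may assume that the coordinates of $e$ are rationally independent. If $\omega$ is a unit vector with $\langle\omega,e\rangle\ge0$, then $-\omega$ is not stable. By compactness there is $\delta>0$ such that every such $\omega$ admits an $X\in\U$ with $\langle y,\omega\rangle\ge\delta$ for all $y\in X$. Using Euclidean norms, put $R=\max_Y|y|$ and $K=R^2/\delta$. Let $E$ be the ball of radius $K+R$ about $0$. By Lemma \ref{inv}(ii), it suffices to show that $[E]=V$.

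Suppose not, and let $S\subset\Z^d$ be the lift of the siphon $V\setminus[E]$. The ray in direction $-e$ is dense modulo $L$. So some $x\in S$ with $\langle x,e\rangle<0$ lies within distance $K$ of the axis $\R e$. For any $x\in S$ within distance $K$ of the axis, let $\tau(x)$ be the largest $\tau$ with $|x-\tau e|\le K$. Then $\omega=(\tau(x)e-x)/K$ is a unit vector with $\langle\omega,e\rangle\ge0$. The corresponding $X$ contains a $y$ with $x+y\in S$, and
\[
|x+y-\tau(x)e|^2\le K^2-2K\delta+R^2\le(K-\delta/2)^2 .
\]
Hence $\tau(x+y)\ge\tau(x)+\delta/2$. Iterating gives a sequence in $S$, with steps of length at most $R$, that stays within $K$ of the axis while $\langle x,e\rangle\to\infty$. It must enter $E$, a contradiction.

\emph{Case 2: a non-trivial non-negative combination of generators vanishes.} Take a minimal one and rescale. We obtain stable integer vectors $\nu_0,\dots,\nu_m$ with sum zero, where $m\ge1$ and $\nu_1,\dots,\nu_m$ are independent. Define $\pi:V\to[0,1)^m$ by $\pi_i(v)=\langle v,\nu_i\rangle/L$ modulo $1$. Its fibres have $O(L^{d-m})$ elements, and its values become equidistributed as $L\to\infty$.

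For $z\in\R^m$ put $z_0=-z_1-\dots-z_m$, and consider the simplices $\Delta=\{z:z_i\ge a_i,\ 0\le i\le m\}$ with non-empty interior. By Vitali's covering theorem, finitely many disjoint ones inside $(0,1)^m$, each of volume at most $\varepsilon/3$, have total volume at least $1-\varepsilon/3$. Put $R=\max|\langle y,\nu_i\rangle|$ over $y\in Y$ and all $i$. Let $E$ consist of the agents of the sets $\pi^{-1}(\Delta)$ at which two of the slacks $z_i-a_i$ are at most $R/L$. This set is empty if $m=1$, and has $O(L^{m-2}L^{d-m})$ elements otherwise.

An agent $v\in\pi^{-1}(\Delta)\setminus E$ has at most one small slack. Since the corresponding $\nu_i$ is stable, every $v+X$ meets $\pi^{-1}(\Delta)$. If $F\supset E$, then $\pi^{-1}(\Delta)\cap H$ is thus a controlled siphon with switch $\pi^{-1}(\Delta)\cap F$. Give all agents of each $\pi^{-1}(\Delta)$ one value, different for each $\Delta$, and let the faulty ones keep it. By Lemma \ref{inv}(i) the healthy ones keep it too. A set with a common limit then has at most $(2\varepsilon/3+o(1))n$ members.

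Both cases are invariant under translation. For $d\le2$ the size of $E$ is bounded, so it has of the order of $n$ disjoint translates. With high probability a $p$-random set contains one of them.

(b) This is the classical partition argument. By Lemma \ref{inv}(ii), the hypothesis gives $|[F']\setminus F'|\le\varepsilon n$ with high probability for every $p$-random set $F'$.

For $p\ge1/2$, couple two $p$-random sets $F_1,F_2$ so that they cover $V$. The sets $V\setminus[F_i]$ are disjoint siphons of size at least $(1-p-\varepsilon-o(1))n$. Take $F$ independent of them, and hold the two siphons at $0$ and $1$ as in (a). The loss is at least $((1-p)(1-p-\varepsilon)-o(1))n$. Hence $\varepsilon\ge(1-p)^2/(2-p)$.

For $p\ge1/3$, couple three $p$-random sets $F,F_1,F_2$ so that each healthy agent belongs to exactly one of $F_1,F_2$, with equal probability. The sets $H\setminus[F_i]$ are disjoint controlled siphons with switch $F$, of size at least $((1-p)/2-\varepsilon-o(1))n$. Byzantine agents can hold one at $0$ and the other at $1$. Hence $\varepsilon\ge(1-p)/4$.

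(c) Cut the torus into two halves along one coordinate, and start them at $0$ and $\one$. Let $R=\max_Y|y|$. Let $e_j(t)$ be the largest change of a variable among the agents farther than $jR$ from the other half. By (N1), $\phi$ vanishes at consensus. So $e_0\le1$ and $e_j(t)\le\Lambda\int_0^te_{j-1}$, which gives $e_j(t)\le(\Lambda t)^j/j!$. Take $j=\lfloor L/(8R)\rfloor$.
\end{proof}

\section{Comparison with ARC-P protocols}
ARC-P on an undirected lattice has a net with $\U=-\U$. In the proof of Theorem \ref{limits}(a), either no vector is stable, or Case 2 applies with $\nu_1=-\nu_0$. A bounded number of faults therefore defeats it in every dimension. We now show that one-way links and grouping cannot make such a rule fast either.

Call a scalar lattice protocol a \emph{sorting protocol} if $\phi$ is non-decreasing in each $\xi_y$, vanishes at consensus, is odd, and is linear on each cone where the order of its arguments is fixed. ARC-P and all the protocols (\ref{amprot}) are of this kind, for any $Y$ and any bounded weights.

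\begin{theo}\label{slow}
Consider a sorting protocol in any dimension, and let $F$ be $p$-random with $0<p<1$. There is $c>0$ for which the following holds with high probability. For some initial condition and some malicious attack, both with values in $[0,1]$, at every time
\[
t\le\exp(cL/\log^2L)
\]
at least $(1-p)n/9$ healthy agents are below $0.1$ and at least as many are above $0.9$.
\end{theo}
\begin{proof}
Choose an integer linear form $z$, with first coefficient $1$, that is injective on $Y\cup\{0\}$. Put $R=\max_Y|z(y)|$. When the arguments of $\phi$ are ordered like the values of $z$, we have
\begin{equation}\label{lin}
\phi(x,\xi)=\textstyle\sum_y\alpha_y(\xi_y-x),\qquad 0\le\alpha_y\le\Lambda .
\end{equation}
Since $\phi$ is odd, the same formula holds for the reverse order. Put $\alpha=\sum_y\alpha_y$ and $\kappa=\sum_y\alpha_yz(y)$. Note also that $\phi$ is unchanged when a constant is added to all its arguments.

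If $\alpha>0$, let $g_v$ be the expected number of steps needed to reach $F$ from $v$ by the random walk with step law $\alpha_y/\alpha$. If $\alpha=0$, let $g=0$. We claim that, with high probability,
\begin{equation}\label{corr}
0\le g\le\bar g:=C\log^2L,\qquad \textstyle\sum_y\alpha_y(g_{v+y}-g_v)=-\alpha\quad\text{for }v\in H .
\end{equation}
The identity follows from the bound by conditioning on the first step. For the bound, let $m=\lceil(d+1)p^{-1}\log L\rceil$, and let $z_j$ be the change of $z$ after $j$ steps. Its increments are non-zero integers, and by symmetry we may assume that their mean is non-negative. While $|z_j|\le Rm$, the quantity $(z_j+Rm)^2$ gains at least $1$ per step in expectation. The expected exit time from that interval is therefore $O(m^2)$. So for some $K=O(m^2)$, the walk visits $m$ distinct agents within $K$ steps with probability at least $3/4$.

The probability that it does so and meets only healthy agents has mean at most $(1-p)^m\le L^{-d-1}$ over the choice of $F$. By Markov's inequality, with high probability it is at most $1/4$ for every starting point. The walk then reaches $F$ within $K$ steps with probability at least $1/2$ from anywhere. Thus $g\le2K$, which proves (\ref{corr}).

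Let $r_v(t)\in[0,L/2]$ be the distance from $z(v)+\kappa t$ to $L\Z$. Let $\chi:[0,L/2]\to[0,1]$ be continuous, equal to $0$ on $[0,L/8]$ and to $1$ on $[3L/8,L/2]$. A healthy agent starts at $\chi(r_v(0))$, and a faulty agent sends $\chi(r_v(t))$. All states remain in $[0,1]$. Define
\[
\epsilon=\frac1{2\bar g},\qquad \mu=\frac{\epsilon}{(R+1)^2},\qquad
\Psi_v(t)=e^{\mu(r_v(t)+\epsilon g_v-L/8)},\qquad \psi_v(t)=\Psi_v(t)+C'e^{-\mu L/8}\,t .
\]
Then $\psi_v\ge\chi(r_v)$ for all $v$. We check that, for a large constant $C'$ and almost every $t$,
\begin{equation}\label{super}
\phi\big(\psi_v,(\psi_{v+y})_y\big)\le\dot\psi_v\qquad\text{whenever }v\in H\text{ and }r_v<L/8 .
\end{equation}
If $r_v\le R$, then both the left side and $\dot\Psi_v$ are $O(e^{-\mu L/8})$, so (\ref{super}) holds. If $r_v>R$, then $r_{v+y}=r_v\pm z(y)$ and $\dot r_v=\pm\kappa$, with one common sign. Since $0\le\epsilon g\le1/2$, the arguments of $\phi$ are ordered like $\pm z$, and (\ref{lin}) applies. Put $\delta_y=\pm z(y)+\epsilon(g_{v+y}-g_v)$. Using (\ref{corr}) and $e^x\le1+x+x^2$ for $|x|\le1$, the left side of (\ref{super}) equals
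\[
\Psi_v\sum_y\alpha_y(e^{\mu\delta_y}-1)\le\Psi_v\big(\pm\mu\kappa-\mu\epsilon\alpha+\mu^2(R+1)^2\alpha\big)=\pm\mu\kappa\Psi_v=\dot\Psi_v .
\]
This proves (\ref{super}).

Let $e(t)=\max_{v\in H}(x_v-\psi_v)$, so that $e(0)\le0$. If $e>0$, a maximizing agent has $\psi_v<1$ and hence $r_v<L/8$. All values it receives satisfy $\xi_y\le\psi_{v+y}+e$. Monotonicity and (\ref{super}) give $\dot x_v\le\dot\psi_v$. Therefore $e\le0$ at all times.

For $t\le e^{\mu L/16}$, every healthy agent with $r_v(t)\le L/16$ thus has $x_v=O(e^{-\mu L/16})$. The same argument applies to $1-x$ and $L/2-r$, and shows that healthy agents with $r_v(t)\ge7L/16$ are equally close to $1$. As $t$ varies, these two slabs range over $O(L)$ sets of $(1/8+o(1))n$ agents. With high probability each of these sets contains at least $(1-p)n/9$ healthy agents. Finally, $\mu$ is of order $1/\log^2L$.
\end{proof}

\section{Conclusions}
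On periodic lattices of dimension at least three, joint-agent interactions of bounded range withstand the same densities of random faults as all-to-all networks, at the cost of an arbitrarily small fraction of healthy agents. With two variables per agent they do so with a time constant of order $L$, while scalar sign-symmetric sorting protocols need a time that is nearly exponential in $L$.

The construction needs an upper bound on $L$ to set one gain, and the range produced by the proof is very large. It remains open whether a single variable, or a gain independent of $L$, can give linear time. For $d\ge4$, the largest number of arbitrarily placed faults that a lattice protocol with a net can withstand lies between the orders $L$ and $L^{d-2}$, and is also left open.

\begin{thebibliography}{99}
\bibitem{am} D. Angeli and S. Manfredi, On adversary robust consensus protocols through joint-agent interactions, arXiv:1901.02725; \emph{IEEE Trans. Automat. Control} 66 (2021), 1646--1657.
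\bibitem{am2} D. Angeli and S. Manfredi, A resilient consensus protocol for networks with heterogeneous confidence and Byzantine adversaries, \emph{IEEE Control Systems Letters} 6 (2022).
\bibitem{bs} P. Berman and J. Simon, Investigations of fault-tolerant networks of computers, \emph{Proc. STOC} (1988), 66--77.
\bibitem{bsu} B. Bollob\'as, P. Smith and A. Uzzell, Monotone cellular automata in a random environment, \emph{Combin. Probab. Comput.} 24 (2015).
\bibitem{cfn} B. Charron-Bost, M. F\"ugger and T. Nowak, Fast, robust, quantizable approximate consensus, \emph{Proc. ICALP} (2016).
\bibitem{dppu} C. Dwork, D. Peleg, N. Pippenger and E. Upfal, Fault tolerance in networks of bounded degree, \emph{SIAM J. Comput.} 17 (1988).
\bibitem{gacs} P. G\'acs, A new version of Toom's proof, arXiv:2105.05968.
\bibitem{gh} J. Gravner and A. E. Holroyd, Polluted bootstrap percolation with threshold two in all dimensions, arXiv:1705.01652.
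\bibitem{gm} J. Gravner and E. McDonald, Bootstrap percolation in a polluted environment, \emph{J. Stat. Phys.} 87 (1997).
\bibitem{lk} H. J. LeBlanc and X. Koutsoukos, Consensus in networked multi-agent systems with adversaries, \emph{Proc. HSCC} (2011).
\bibitem{lzks} H. J. LeBlanc, H. Zhang, X. Koutsoukos and S. Sundaram, Resilient asymptotic consensus in robust networks, \emph{IEEE J. Sel. Areas Commun.} 31 (2013), 766--781.
\bibitem{mt} A. Maurer and S. Tixeuil, A scalable Byzantine grid, arXiv:1210.4640.
\bibitem{mp} M. McCann and N. Pippenger, Fault tolerance in cellular automata at high fault rates, arXiv:0709.0967.
\bibitem{psl} M. Pease, R. Shostak and L. Lamport, Reaching agreement in the presence of faults, \emph{J. ACM} 27 (1980).
\bibitem{toom} A. L. Toom, Stable and attractive trajectories in multicomponent systems, in \emph{Advances in Probability} 6, Dekker (1980), 549--575.
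\bibitem{vtl} N. H. Vaidya, L. Tseng and G. Liang, Iterative approximate Byzantine consensus in arbitrary directed graphs, \emph{Proc. PODC} (2012).
\end{thebibliography}
\end{document}
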